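\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\dz}[1]{\|#1\|_{\mathbb Z}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\renewcommand{\Re}{\operatorname{Re}}

\title{Energy Decay Rates for a Flexible Beam with an Attached Mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniform hinged Euler--Bernoulli beam carrying a spring-mass system is studied under collocated velocity feedback through a lumped force and $k$ piezo actuators. An explicit criterion for strong stability is given, and the energy decay of classical solutions is analysed for three classes of actuators. With shapes of class $H^4$, the best rate is $1/t$. It occurs exactly when the relative position of the mass is badly approximable, and its sharp constant is computed. With shapes of class $H^r$, $r>3/2$, the supremum of the attainable decay exponents is $\max\{4/(2r-3),3/(r-1),1\}$, while for $r<3/2$ one suitably shaped actuator gives exponential stability. With $k$ disjoint rectangular patches, the decay exponent equals $2k$ for almost every placement and never exceeds $2k+1/2$.
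\end{abstract}

\section{Introduction}

Piezoelectric layers are a common means of suppressing vibrations in light structures that carry concentrated loads. A designer has to decide how many layers to use, where to bond them and how to shape them. Strong stability gives little guidance here, since it holds for most designs and may be arbitrarily slow. This paper compares the designs by their decay rates, for the model of Kalosha and Zuyev~\cite{KZ}.

The beam has length $l$, constant linear density $\rho$ and constant bending stiffness $EI$. A mass $m>0$ on a spring of stiffness $\varkappa>0$ is attached at $l_0\in(0,l)$. The deflection $w(x,t)$ satisfies
\begin{equation}\label{model}
\begin{aligned}
&\rho\ddot w+EIw''''=\sum_{j=1}^k\psi_j''(x)M_j,\qquad x\in\Omega:=(0,l_0)\cup(l_0,l),\\
&w=w''=0\quad\text{at }x=0\text{ and }x=l,\\
&(m\ddot w+\varkappa w)|_{x=l_0}=EI\bigl(w'''|_{x=l_0-0}-w'''|_{x=l_0+0}\bigr)+F,
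\end{aligned}
\end{equation}
and $w,w',w''$ are continuous at $l_0$. By a \emph{shape} $\psi_j$ we mean a real $L^2$ function with compact support in $\Omega$. The loop is closed by
\begin{equation}\label{feedback}
F=-\alpha_0\dot w(l_0,t),\qquad M_j=-\alpha_j\int_0^l\psi_j\dot w''\,dx,\qquad\alpha_0,\dots,\alpha_k>0.
\end{equation}
For the $C^4$ shapes of~\cite{KZ}, integration by parts turns~\eqref{feedback} into the feedback used there. The form~\eqref{feedback} also covers rougher shapes, such as rectangular patches, for which the feedback is unbounded.

Theorem~5.1 of~\cite{KZ} asserts strong asymptotic stability if every eigenvector of the undamped system is detected by some actuator. Its proof uses a lemma in which $\theta:=l_0/l$ is rational, and it gives no rate. \emph{Our main result, Theorem~\ref{main}, describes how the decay rate depends on $\theta$ and on the number and smoothness of the actuators.}

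Section~\ref{related} discusses earlier work. Section~\ref{aux} contains the operator setting, the asymptotics of the undamped modes and two lemmas on actuator design. The resolvent of the closed-loop generator is estimated in Section~\ref{res}, and the main theorem is stated and proved in Section~\ref{stab}.

The contributions, stated for the worst-case energy of classical solutions, are as follows:
\begin{itemize}
\item for $H^3$ shapes, a two-sided decay estimate for every strongly stable configuration; for $H^4$ shapes, which include those of~\cite{KZ}, the barrier $1/t$ with its exact constant;
\item the supremum of the decay exponents attainable with $H^r$ shapes for each $r>3/2$, and the threshold $r=3/2$ for exponential stabilization;
\item the exact decay exponent $2k$ for almost every placement of $k$ disjoint rectangular patches, whatever the position of the mass.
\end{itemize}

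\section{Related Work}\label{related}

The frequency equation of~\eqref{model} and its high-frequency truncation were derived by Kalosha, Zuyev and Benner~\cite{KZB}. Beams joined by a point mass were analysed earlier by Castro and Zuazua~\cite{CZ}.

Zuyev and Kalosha constructed an observer for this model in~\cite{ZK1}. In~\cite{ZK2} they used a Riesz basis to prove polynomial convergence for an abstract oscillating system with a bounded scalar output. A spectral gap and a power lower bound for the modal coefficients are hypotheses of that theorem.

Chill, Paunonen, Seifert, Stahn and Tomilov~\cite{CPSST} gave general methods for passing from modal information to resolvent bounds under collocated damping. More singular damping is treated in~\cite{KW,PSV}. Lemma~\ref{resolvent} below adapts the wavepacket and duality arguments of~\cite{CPSST} to growing spectral gaps.

For beams without an attached mass, Ammari and Tucsnak~\cite{AT} showed that the decay produced by a point force depends on the arithmetic of its position. Ammari, Liu and Tucsnak~\cite{ALT} obtained exponential decay at any position by using both a force and a moment.

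Diophantine conditions on the ends of a piezoelectric patch appear in Tucsnak's work on controllability~\cite{T}. Le Gall, Prieur and Rosier~\cite{LPR} proved polynomial decay for a cantilever with one patch of almost any length. Recently, Ammari and Sini~\cite{AS} used simultaneous approximation to relate the control cost for a string to the number of point sources.

Our shapes are built with Bang's choice of signs~\cite{B}. Its use for bounding Fourier-type coefficients from below is due to Nazarov~\cite{N}.

The criterion in Theorem~\ref{main}(a) follows from standard semigroup theory. To our knowledge, parts (b)--(d) are new.

\section{Auxiliary Results}\label{aux}

After rescaling $x$ and $t$ we assume that $l=\pi$ and $\rho=EI=1$, and we keep the names of the other parameters. Thus $l_0=\pi\theta$. We write $\dz{x}$ for the distance from $x$ to $\mathbb Z$, and
\[
l_1=\pi-l_0,\qquad\sigma_n=|\sin nl_0|=\sin(\pi\dz{n\theta}),\qquad\hat\psi(n)=\int_0^\pi\psi(x)\sin nx\,dx.
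\]
The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the system, but not on the mode number, the frequency or time.

Let $V=H^2(0,\pi)\cap H^1_0(0,\pi)$ and $H=L^2(0,\pi)\times\mathbb C$, with
\[
\|u\|_V^2=\int_0^\pi|u''|^2dx+\varkappa|u(l_0)|^2,\qquad\|(v,q)\|_H^2=\int_0^\pi|v|^2dx+m|q|^2.
\]
The map $u\mapsto(u,u(l_0))$ gives dense compact embeddings $V\subset H\subset V'$. Let $L:V\to V'$ be the Riesz isomorphism, and define $C=(C_0,\dots,C_k):V\to\mathbb C^{k+1}$ by
\[
C_0u=\sqrt{\alpha_0}\,u(l_0),\qquad C_ju=\sqrt{\alpha_j}\int_0^\pi\psi_ju''dx.
\]
The weak form of~\eqref{model}, \eqref{feedback} is $\dot\xi=\tilde A\xi$ in $X=V\times H$, where
\[
\tilde A(u,v)=(v,-Lu-C^*Cv),\qquad D(\tilde A)=\{(u,v)\in V\times V:\ Lu+C^*Cv\in H\}.
\]
For $C^4$ shapes this is the operator of~\cite{KZ}, with the coordinate $u(l_0)$ eliminated. We write $A$ for the skew-adjoint operator obtained when $C=0$. The following condition will characterize strong stability:
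\begin{equation}\label{H}
\text{for each }n\ge1\text{ with }n\theta\in\mathbb Z\text{ there is a }j\text{ with }\hat\psi_j(n)\ne0.\tag{H}
\end{equation}

\begin{lemma}\label{gen}
The operator $\tilde A$ has a compact inverse and generates a contraction semigroup $S(t)$. Its spectrum avoids $i\mathbb R$ if and only if~\eqref{H} holds. In that case $Cu\ne0$ for every eigenfunction $u$ of $L$.
\end{lemma}

\begin{proof}
We have $\Re\langle\tilde A\xi,\xi\rangle=-|Cv|^2$ for $\xi=(u,v)\in D(\tilde A)$. The inverse $\tilde A^{-1}(f,g)=(-L^{-1}(g+C^*Cf),f)$ is compact, since the embeddings are compact and $C$ has finite rank. Hence the Lumer--Phillips theorem applies, and the spectrum consists of eigenvalues.

By the dissipation identity, $is\in i\mathbb R$ is an eigenvalue if and only if $Lu=s^2u$ and $Cu=0$ for some $u\ne0$. When $u(l_0)=0$, the equation $Lu=s^2u$ is the eigenvalue problem for the bare hinged beam, whose solutions are the multiples of $\sin nx$. Finally, $C(\sin nx)=0$ means that $n\theta\in\mathbb Z$ and all $\hat\psi_j(n)$ vanish.
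\end{proof}

Let $\phi_n$, $n\ge1$, be a real orthonormal basis of $H$ with $L\phi_n=\mu_n^4\phi_n$ and $0<\mu_1\le\mu_2\le\cdots$. Put
\[
\omega_n=\mu_n^2,\qquad b_n=C\phi_n=(b_{n0},\dots,b_{nk}).
\]
We need asymptotics whose errors vanish with $\sigma_n$, because the lumped force damps the modes with small $\sigma_n$ least.

\begin{lemma}\label{modes}
For all large $n$, the eigenvalue $\mu_n^4$ is simple, and
\begin{equation}\label{mu}
n-\tfrac34\le\mu_n\le n,\qquad n-\mu_n\lesssim\sigma_n^2.
\end{equation}
With a suitable choice of sign, $\phi_n=Y_n-Z_n$ and $\phi_n''=-\mu_n^2(Y_n+Z_n)$, where
\[
Y_n(x)=\begin{cases}P_n\sin\mu_nx,&x\le l_0,\\Q_n\sin\mu_n(\pi-x),&x\ge l_0,\end{cases}
\qquad|Z_n(x)|\lesssim\sigma_ne^{-\mu_n|x-l_0|},
\]
$P_n\asymp|Q_n|\asymp1$ and $Q_n=(-1)^{n+1}P_n+O(\sigma_n)$. Moreover,
\begin{equation}\label{trace}
|\phi_n(l_0)|\asymp\frac{\sigma_n}n,\qquad|\phi_n(l_0)|=\frac4m\sqrt{\frac2\pi}\,\frac{\sigma_n}n\bigl(1+O(\sigma_n+n^{-1})\bigr).
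\end{equation}
\end{lemma}

\begin{proof}
\emph{The frequency equation.} Let $\mu$ be large. The equation $Lu=\mu^4u$ means that $u=u''=0$ at both ends and
\[
u''''-\mu^4u=2\mu^3J\delta_{l_0},\qquad J=\frac{m\mu^4-\varkappa}{2\mu^3}\,u(l_0).
\]
Put $Y=\frac12(u-\mu^{-2}u'')$ and $Z=-\frac12(u+\mu^{-2}u'')$. Both functions vanish at the ends, and $-Y''-\mu^2Y=-Z''+\mu^2Z=\mu J\delta_{l_0}$. Hence
\[
Z(x)=J\,\frac{\sinh(\mu\min\{x,l_0\})\,\sinh(\mu(\pi-\max\{x,l_0\}))}{\sinh\mu\pi},
\]
and $Y$ has the stated form with some coefficients $P,Q$. The relation $Y(l_0)=u(l_0)+Z(l_0)$ and the jump of $Y'$ give
\begin{equation}\label{PQJ}
P\sin\mu l_0=Q\sin\mu l_1=\tfrac12hJ,\qquad P\cos\mu l_0+Q\cos\mu l_1=J,
\end{equation}
where
\[
h=\frac{2\sinh\mu l_0\sinh\mu l_1}{\sinh\mu\pi}+\frac{4\mu^3}{m\mu^4-\varkappa}=1+O(\mu^{-1}),\qquad\frac{dh}{d\mu}=O(\mu^{-2}).
\]
Conversely, each nonzero solution of~\eqref{PQJ} gives an eigenfunction. The system implies $|J|+|Q|\lesssim|P|$ and $|P|\lesssim|Q|$, so large eigenvalues are simple. Its determinant is one half of
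\begin{align*}
\Phi(\mu)&=h\sin\pi\mu-2\sin\mu l_0\sin\mu l_1\\
&=\sqrt2\sin\pi(\mu+\tfrac14)-\cos\mu(l_0-l_1)+O(\mu^{-1}),
\end{align*}
and the derivative of the remainder is also $O(\mu^{-1})$.

\emph{The roots.} Since $|l_0-l_1|<\pi$, we can fix $\delta\in(0,\frac14)$ with $\sqrt2\pi\cos\pi(\frac14+\delta)>|l_0-l_1|$. On $I_n=[n-\frac12-\delta,n+\delta]$ we then have $(-1)^n\Phi'\ge c>0$ for large $n$. Outside the interiors of these intervals,
\[
\sqrt2\,|\sin\pi(\mu+\tfrac14)|\ge\sqrt2\sin\pi(\tfrac14+\delta)>1.
\]
Thus $\Phi$ has exactly one zero $r_n$ in each $I_n$ and no other large zeros. As $\Phi(n)=2(-1)^n\sigma_n^2$, we get $0\le n-r_n\lesssim\sigma_n^2$, and $r_n<n$ if $\sigma_n\ne0$.

It follows that $\mu_n=r_{n+d}$ for a fixed integer $d$ and all large $n$. For $m\mu^4>\varkappa$, the form $\|u\|_V^2-\mu^4\|u\|_H^2$ is a nonpositive rank-one perturbation of the corresponding form of the bare beam. The min-max principle therefore gives $n-1\le\mu_n\le n$ for large $n$. Taking $n$ with $\sigma_{n+d}\ne0$ shows that $d=0$. This proves~\eqref{mu}.

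\emph{The amplitudes.} Put $\tilde\sigma_n=|\sin\mu_nl_0|$. By~\eqref{PQJ}, $|\sin\mu_nl_1|\asymp\tilde\sigma_n$. Hence $\Phi(\mu_n)=0$ gives $n-\mu_n\lesssim|\sin\pi\mu_n|\lesssim\tilde\sigma_n^2$. Together with~\eqref{mu}, this yields $|\tilde\sigma_n-\sigma_n|\lesssim\min\{\sigma_n,\tilde\sigma_n\}^2$. So $\tilde\sigma_n\asymp\sigma_n$ and $\tilde\sigma_n=\sigma_n(1+O(\sigma_n))$.

Choose the sign so that $P_n>0$. The normalization reads
\[
1=\tfrac12(l_0P_n^2+l_1Q_n^2)+O(P_n^2/n).
\]
Therefore $P_n\asymp1$ and $|J_n|=2P_n\tilde\sigma_n/h\asymp\sigma_n$, which bounds $Z_n$. From~\eqref{PQJ},
\[
Q_n=-P_n\cos\pi\mu_n+J_n\cos\mu_nl_1=(-1)^{n+1}P_n+O(\sigma_n),
\]
and so $P_n^2=2/\pi+O(\sigma_n+n^{-1})$. Now~\eqref{trace} follows from $\phi_n(l_0)=2\mu_n^3J_n/(m\mu_n^4-\varkappa)$.
\end{proof}

For a shape $\psi$, put
\[
\Psi_0(\mu)=\int_0^{l_0}\psi\sin\mu x\,dx,\qquad\Psi_1(\mu)=\int_{l_0}^\pi\psi\sin\mu(\pi-x)\,dx.
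\]
Since $\psi$ vanishes near $l_0$, Lemma~\ref{modes} gives, for some $c>0$,
\begin{equation}\label{coef}
\int_0^\pi\psi\phi_n''dx=-\mu_n^2\bigl(P_n\Psi_0(\mu_n)+Q_n\Psi_1(\mu_n)\bigr)+O(\sigma_ne^{-cn}).
\end{equation}

\begin{lemma}\label{coeffs}
If $\psi_j\in H^r$ with $r\ge0$, then $\sum_nn^{2r-4}b_{nj}^2<\infty$. If all the shapes belong to $H^3$, then for large $n$
\begin{equation}\label{gamma}
|b_n|^2\asymp\gamma_n:=\frac{\sin^2\pi n\theta}{n^2}+n^4\sum_{j=1}^k\hat\psi_j(n)^2.
\end{equation}
\end{lemma}

\begin{proof}
The two pieces of $\psi_j$, and their products with $x$, belong to $H^r(\mathbb R)$. By Plancherel's theorem, $\int_0^\infty\mu^{2r}(\Psi^2+\Psi'^2)\,d\mu<\infty$ for $\Psi=\Psi_0,\Psi_1$. Since $\Psi(\mu_n)^2\le2\int_{n-1}^n(\Psi^2+\Psi'^2)\,d\mu$, the first claim follows from~\eqref{coef}.

If $\psi_j\in H^3$, then $\Psi$ and $\Psi'$ are $O(\mu^{-3})$. Also $\hat\psi_j(n)=\Psi_0(n)+(-1)^{n+1}\Psi_1(n)$. By Lemma~\ref{modes} and~\eqref{coef},
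\[
b_{nj}=-\sqrt{\alpha_j}\,\mu_n^2P_n\hat\psi_j(n)+O(\sigma_n/n).
\]
As $|b_{n0}|\asymp\sigma_n/n$, this gives~\eqref{gamma}.
\end{proof}

The next lemma produces one localized shape that acts on all modes with prescribed strength.

\begin{lemma}\label{bang}
Let $W\subset(0,l_0)$ be an open interval, and let $0<t_n\lesssim n^{-2}$. There is a continuous shape $\psi\ge0$, supported in $W$, such that:
\begin{enumerate}
\item[(i)] condition~\eqref{H} holds for $k=1$, $\psi_1=\psi$;
\item[(ii)] $ct_n-O(n^{-q})\le|\Psi_0(\mu_n)|\lesssim n^{-2}$ for some $c>0$ and every $q>0$;
\item[(iii)] $\psi\in H^r$ for each $r\ge0$ with $\sum n^{2r}t_n^2<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a nonzero $\chi\in C_c^\infty(W)$ with $\chi\ge0$, and let $G_{np}=\int\chi\sin\mu_nx\sin\mu_px\,dx$. The numbers $G_{nn}$ are positive and tend to $\frac12\int\chi$, so $G_{nn}\ge c>0$. Following Bang, choose signs $\varepsilon_1,\dots,\varepsilon_N$ that maximize $\sum_{n,p\le N}G_{np}\varepsilon_n\varepsilon_pt_nt_p$. Reversing $\varepsilon_n$ cannot increase this sum, whence
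\[
\varepsilon_n\sum_{p\le N}G_{np}\varepsilon_pt_p\ge G_{nn}t_n,\qquad n\le N.
\]
Let $N\to\infty$ along a subsequence on which each sign stabilizes. Since $\sum t_p<\infty$, the function $\psi_*=\chi\sum_p\varepsilon_pt_p\sin\mu_px$ is continuous, and $|\int\psi_*\sin\mu_nx\,dx|\ge ct_n$ for all $n$.

For $\mu\ge0$ and every $q$, its Fourier transform satisfies
\[
|\mathcal F\psi_*(\pm\mu)|\lesssim\sum_pt_p(1+|\mu-p|)^{-q}.
\]
We have $1+\mu\le2p(1+|\mu-p|)$. Taking $q=4$ gives $|\mathcal F\psi_*(\pm\mu)|\lesssim(1+\mu)^{-2}$. Taking $q=r+2$ and using the Cauchy--Schwarz inequality gives
\[
(1+\mu)^{2r}|\mathcal F\psi_*(\pm\mu)|^2\lesssim\sum_pp^{2r}t_p^2(1+|\mu-p|)^{-2}.
\]
Thus (ii) and (iii) hold for $\psi=\psi_*+a\chi$ with any real $a$.

If $a\ge\sum t_p$, then $\psi\ge0$. Each equation $\Psi_0(\mu_p)=0$ holds for at most one value of $a$, and we choose $a$ outside this countable set. If $n\theta\in\mathbb Z$, then $\sin nx$ is an eigenfunction of $L$. So $n=\mu_p$ for some $p$, and $\hat\psi(n)=\Psi_0(\mu_p)\ne0$.
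\end{proof}

For rectangular patches we need a Khintchine-type statement with the real denominators $\mu_n$. We prove it by the classical second moment method (see, e.g.,~\cite{Ha}).

\begin{lemma}\label{metric}
Let $d\ge2$ and $0<\tau<1/d$. For almost every $z\in\mathbb R^d$ there are infinitely many $n$ with $\max_i\dz{\mu_nz_i}\le n^{-\tau}$.
\end{lemma}

\begin{proof}
Fix a coordinate cube $\mathcal Q$ of side $\delta\le1$. In this proof the implied constants depend only on $d$, and $N$ is large in terms of $\delta$ and $\tau$. Put $\eta=(2N)^{-\tau}$ and
\[
D_n=\{z\in\mathcal Q:\ \max_i\dz{\mu_nz_i}\le\eta\},\qquad N<n\le2N.
\]
By~\eqref{mu}, these $\mu_n$ are $\frac14$-separated points of $[N,2N]$. In particular, $|D_n|\ge(\delta\eta)^d$.

Each coordinate factor of $D_n\cap D_p$ is a union of intervals of length at most $2\eta/N$. They are indexed by the integer pairs nearest to $(\mu_nz_i,\mu_pz_i)$. The difference of two such pairs lies in
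\[
\mathcal K=\{(u,v):\ |u|\le3\delta N,\ |v-u\mu_p/\mu_n|\le6\eta\}.
\]
Hence $|D_n\cap D_p|\le(2\eta\ell_{np}/N)^d$, where $\ell_{np}=\#(\mathcal K\cap\mathbb Z^2)$. If these lattice points are not collinear, Pick's formula gives $\ell_{np}\lesssim|\mathcal K|\lesssim\delta N\eta$.

Suppose that they are collinear and $\ell_{np}\ge2j+1$, where $j\ge1$. Then $j(u,v)\in\mathcal K$ for some integers $1\le u\le3N/j$ and $0\le v\le2u$. For given $n,j,u,v$, this confines $\mu_p$ to an interval of length $O(N/(ju))$. For given $n$ and $j$, the number of such $p$ is therefore
\[
\lesssim\sum_{u\le3N/j}u\Bigl(1+\frac N{ju}\Bigr)\lesssim\frac{N^2}{j^2}.
\]
So the collinear cases contribute $\lesssim N+\sum_{j\le3N}j^{d-3}N^2\lesssim N^d\log N$ to $\sum_p\ell_{np}^d$. Altogether,
\[
\sum_{n,p}|D_n\cap D_p|\lesssim N^2\delta^d\eta^{2d}+N\eta^d\log N\lesssim N^2\delta^d\eta^{2d},
\]
because $\tau d<1$. By the Cauchy--Schwarz inequality,
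\[
\Bigl|\bigcup_nD_n\Bigr|\ge\frac{\bigl(\sum_n|D_n|\bigr)^2}{\sum_{n,p}|D_n\cap D_p|}\gtrsim|\mathcal Q|.
\]
This holds for all large $N$. The set of $z$ with infinitely many solutions thus fills a fixed proportion of every small cube. By Lebesgue's density theorem, it has full measure.
\end{proof}

\section{Resolvent Estimates}\label{res}

Throughout this section we assume~\eqref{H} and put $\cM(s)=\|(is-\tilde A)^{-1}\|$. This function is continuous, and it is even because the system is real.

For large $s>0$, let $n$ minimize $|\sqrt s-\mu_n|$. By~\eqref{mu}, $s\asymp n^2$ and
\[
|\omega_p-s|\gtrsim|p-n|(p+n),\qquad p\ne n.
\]
Define the reduced resolvent $R(s):V'\to V$ and the real symmetric matrix $K(s)$ by
\[
R(s)f=\sum_{p\ne n}\frac{\langle f,\phi_p\rangle}{\omega_p^2-s^2}\,\phi_p,\qquad K(s)=CR(s)C^*=\sum_{p\ne n}\frac{b_pb_p^T}{\omega_p^2-s^2}.
\]
If $|b_p|\lesssim p$, the gap estimate gives
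\begin{equation}\label{sums}
\sum_{p\ne n}\frac{|b_p|^2}{(\omega_p-s)^2}\lesssim1,\qquad s\|K(s)\|\lesssim\sum_{p\ne n}\frac{n^2}{|p-n|(p+n)}\lesssim n\log n.
\end{equation}
If the $b_p$ are bounded, it gives $s\|K(s)\|\lesssim n^{-1}\log n$.

\begin{lemma}\label{resolvent}
Put $T(s)=L-s^2+isC^*C$.
\begin{enumerate}
\item[(i)] If $s>0$, $u\in V$ and $T(s)u=C^*y$, then $s^2\|u\|_H^2\le\cM(s)|y|^2$. In particular, $\cM(\omega_n)\ge|b_n|^{-2}$.
\item[(ii)] If $|b_p|\lesssim p$, then for large $s$
\[
\cM(s)\lesssim\Delta^2,\qquad\Delta:=1+\frac{1+s\|K(s)\|}{|b_n|}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $(w,-isw)=(-is-\tilde A)^{-1}(0,u)$. Then $T(-s)w=u$ and $s\|w\|_H\le\cM(s)\|u\|_H$. Pairing the equation with $w$ and taking imaginary parts gives $s^2|Cw|^2\le\cM(s)\|u\|_H^2$. Pairing it with $u$ gives $\|u\|_H^2=|\langle T(s)u,w\rangle|\le|y||Cw|$. These two inequalities prove the first claim. For the second, use $T(\omega_n)\phi_n=C^*(i\omega_nb_n)$.

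(ii) Let $(is-\tilde A)\xi=\zeta$, where $\xi=(u,v)$ and $\zeta=(f,g)$. Put $y=Cv$, so that $|y|^2\le\|\zeta\|\|\xi\|$ by the dissipation identity. In the basis $\phi_p$,
\begin{align*}
(\omega_p^2-s^2)u_p&=g_p+isf_p-b_p^Ty,\\
(\omega_p^2-s^2)v_p&=isg_p-\omega_p^2f_p-is\,b_p^Ty.
\end{align*}
For $p\ne n$, both $\omega_p|u_p|$ and $|v_p|$ are at most $(|g_p|+\omega_p|f_p|+|b_p||y|)/|\omega_p-s|$. Using~\eqref{sums} and $isu_n=v_n+f_n$, we obtain
\[
\|\xi\|\lesssim|v_n|+\|\zeta\|+|y|.
\]
Now insert the formula for $v_p$, $p\ne n$, into $y=\sum_pb_pv_p$. By~\eqref{sums} and the Cauchy--Schwarz inequality,
\[
y+isK(s)y=b_nv_n+O(\|\zeta\|).
\]
Hence $\|\xi\|\lesssim\Delta\bigl(\|\zeta\|+\|\zeta\|^{1/2}\|\xi\|^{1/2}\bigr)$, and so $\|\xi\|\lesssim\Delta^2\|\zeta\|$.
\end{proof}

\begin{corollary}\label{power}
Let $\beta\ge0$. If $\cM(s)=O(s^\beta)$ as $s\to\infty$, then $|b_n|\gtrsim n^{-\beta}$. The converse holds if the sequence $b_n$ is bounded.
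\end{corollary}

By \emph{disjoint rectangular patches} we mean the indicator functions $\psi_j$ of intervals $[x_{2j-1},x_{2j}]\subset\Omega$, where $x_1<\dots<x_{2k}$ and $k\ge1$. Put $z_i=x_i$ if $x_i<l_0$, and $z_i=\pi-x_i$ otherwise. By~\eqref{coef},
\begin{equation}\label{patchcoef}
b_{nj}=a_{nj}(\cos\mu_nz_{2j}-\cos\mu_nz_{2j-1})+O(e^{-cn}),\qquad|a_{nj}|\asymp n.
\end{equation}
These coefficients may tend to infinity, and the bound $\cM(\omega_n)\ge|b_n|^{-2}$ is then of no use. The patches are so strong at high frequencies that they act almost as constraints. We therefore test the resolvent on eigenfunctions of the constrained beam.

\begin{lemma}\label{locked}
Consider disjoint rectangular patches, and let $0<\tau\le\frac12$. Suppose that $\max_i\dz{\mu_nz_i/2\pi}\lesssim n^{-\tau}$ along an infinite sequence of indices $n$. Then $\cM(s)\gtrsim s^{2\tau}$ along a sequence $s\to\infty$.
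\end{lemma}

\begin{proof}
Take a large $n$ from the sequence and put $\eta=n^{-\tau}$. Let $s=\mu^2$ with $|\mu-\mu_n|\le\eta$. Write
\[
\bar C=(C_1,\dots,C_k),\qquad\bar b=\bar C\phi_n,\qquad\bar K(s)=\bar CR(s)\bar C^*.
\]
By~\eqref{patchcoef}, $|\bar b|\lesssim n\eta^2$. Also $\mu(x_{2j}-x_{2j-1})\in2\pi\mathbb Z+O(\eta)$. We first show that, uniformly in $\mu$,
\begin{equation}\label{Kbar}
\bar K(s)=\frac1{2\mu}\bigl(\operatorname{diag}(\alpha_1,\dots,\alpha_k)+O(\eta)\bigr).
\end{equation}

The function $g(x)=-(\sin\mu|x|+e^{-\mu|x|})/(4\mu^3)$ solves $g''''-\mu^4g=\delta_0$ on $\mathbb R$, and
\[
g'(x)=-\frac{\operatorname{sgn}x}{4\mu^2}\bigl(\cos\mu x-e^{-\mu|x|}\bigr),\qquad g''(x)=\frac{\sin\mu|x|-e^{-\mu|x|}}{4\mu}.
\]
So $w_j(x)=g'(x-x_{2j-1})-g'(x-x_{2j})$ lies in $H^2_{\rm loc}$ and solves $w_j''''-\mu^4w_j=\psi_j''$. We have $|w_j|\lesssim n^{-2}$ and
\[
w_j'(x_{2j})-w_j'(x_{2j-1})=2g''(x_{2j}-x_{2j-1})-2g''(0)=\frac{1+O(\eta)}{2\mu}.
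\]
Outside the $j$-th patch, the two cosines in $w_j$ combine into a sinusoid of amplitude $O(\eta n^{-2})$. At any fixed positive distance from the patch we thus have $|w_j^{(q)}|\lesssim\eta n^{q-2}$ for $0\le q\le3$.

Fix $\chi_j\in C_c^\infty(\Omega)$ equal to one near the $j$-th patch and to zero near the others. Then $(L-s^2)(\chi_jw_j)=\psi_j''+f_j$ with $\|f_j\|_H\lesssim\eta n$. Consequently,
\[
R(s)\psi_j''=\chi_jw_j-\langle\chi_jw_j,\phi_n\rangle\phi_n-R(s)f_j.
\]
Apply $\bar C$. The second term contributes $O(n^{-2}|\bar b|)=O(\eta^2/n)$. By~\eqref{sums}, the third contributes $O(\|f_j\|_H/s)=O(\eta/n)$. This proves~\eqref{Kbar}.

It follows that $\bar b^T\bar K^{-1}\bar b=O(n^3\eta^4)$. The continuous real function
\[
\mu\mapsto\mu_n^4-\mu^4+\bar b^T\bar K(\mu^2)^{-1}\bar b
\]
therefore changes sign on $[\mu_n-\eta,\mu_n+\eta]$. Take $\mu$ to be one of its zeros, and set
\[
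y=-\bar K(s)^{-1}\bar b,\qquad u=\phi_n+R(s)\bar C^*y.
\]
Then $\|u\|_H\ge1$, $|y|\lesssim n^2\eta^2$, $\bar Cu=0$, and
\[
(L-s^2)u=(\mu_n^4-\mu^4-\bar b^Ty)\phi_n+\bar C^*y=\bar C^*y.
\]
Since $|b_{p0}||b_p|\lesssim1$ and $\tau\le\frac12$,
\[
|C_0u|\lesssim\frac1n+|y|\sum_{p\ne n}\frac1{|\omega_p^2-s^2|}\lesssim\frac1n+\frac{\eta^2\log n}n\lesssim\eta^2.
\]
Thus $T(s)u=C^*(isC_0u,y)$, and the vector $(isC_0u,y)$ has length $O(s\eta^2)$. Lemma~\ref{resolvent}(i) gives $\cM(s)\gtrsim\eta^{-4}\asymp s^{2\tau}$.
\end{proof}

For bounded feedback, the classical perturbation argument for spectral projections (cf.~\cite[Chapter~V]{K} and~\cite{ZK2}) gives enough precision to recover constants.

\begin{lemma}\label{riesz}
Let all the shapes belong to $H^2$. For large $n$, the operator $\tilde A$ has eigenvalues $\lambda_n=i\omega_n+O(1)$ with $\Re\lambda_n=-\frac12|b_n|^2(1+O(n^{-1}))$. For every large $N$ there are $a_N,c_N>0$ such that, for all $t\ge0$,
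\[
\sup_{n>N}\frac{e^{t\Re\lambda_n}}{|\lambda_n|}\le\|S(t)\tilde A^{-1}\|\le\bigl(1+O(N^{-1/2})\bigr)\sup_{n>N}\frac{e^{t\Re\lambda_n}}{|\lambda_n|}+a_Ne^{-c_Nt}.
\]
\end{lemma}

\begin{proof}
Now $C$ extends to a bounded operator on $H$. So $\tilde A=A-BB^*$, where $B^*(u,v)=Cv$ is bounded. Put $\omega_{-n}=-\omega_n$. The vectors $e_n=2^{-1/2}(\phi_{|n|}/(i\omega_n),\phi_{|n|})$, $n\ne0$, form an orthonormal basis of $X$, with $Ae_n=i\omega_ne_n$ and $B^*e_n=b_{|n|}/\sqrt2$.

For large $|n|$, the discs $|\lambda-i\omega_n|\le|n|/8$ are disjoint. On their boundaries $\|(\lambda-A)^{-1}\|=8/|n|$, so the resolvents of $A$ and $\tilde A$ differ there by $O(n^{-2})$. The Riesz projection $\Pi_n$ of $\tilde A$ for such a disc thus differs from $\langle\cdot,e_n\rangle e_n$ by $O(|n|^{-1})$. Hence it has rank one, and
\[
\Pi_n=\langle\cdot,g_n\rangle f_n,\qquad\langle f_n,e_n\rangle=1,\qquad\|f_n-e_n\|+\|g_n-e_n\|\lesssim|n|^{-1}.
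\]
Let $\tilde Af_n=\lambda_nf_n$. Since the system is real, $\lambda_{-n}=\bar\lambda_n$. Project the identity $(A-\lambda_n)f_n=BB^*f_n$ onto $e_n$ and onto its orthogonal complement. This gives $\lambda_n=i\omega_n+O(1)$ and $\|f_n-e_n\|\lesssim|B^*f_n|/|n|$. Therefore $|B^*f_n|=|B^*e_n|(1+O(|n|^{-1}))$. The formula for the real part follows from $\Re\lambda_n\|f_n\|^2=-|B^*f_n|^2$.

The lower bound is obtained by testing on $f_n$. For the upper bound, let $U_e,U_f,U_g:\ell^2\to X$ map the standard basis to $e_n,f_n,g_n$, $|n|>N$, respectively. Then $U_e$ is an isometry, and $U_f,U_g$ are within $O(N^{-1/2})$ of it. So $\Pi=\sum_{|n|>N}\Pi_n=U_fU_g^*$ converges strongly to a projection that commutes with $S(t)$ and $\tilde A^{-1}$, and
\[
S(t)\tilde A^{-1}\Pi=U_f\operatorname{diag}(e^{\lambda_nt}/\lambda_n)U_g^*.
\]
For large $N$ we have $\|\Pi-U_eU_e^*\|<1$, so the invariant subspace $\ker\Pi$ is finite-dimensional. By Lemma~\ref{gen}, $S(t)$ decays exponentially on it.
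\end{proof}

\section{Asymptotic Stability and Decay Rates}\label{stab}

Define the worst-case energy of classical solutions and the \emph{decay exponent} by
\[
\cE(t)=\|S(t)\tilde A^{-1}\|^2=\sup_{\|\tilde A\xi\|\le1}\|S(t)\xi\|^2,\qquad\nu=\sup\{a\ge0:\ \cE(t)=O(t^{-a})\}.
\]
Put $\Lambda(\theta)=\liminf_{n\to\infty}n\dz{n\theta}$. The number $\theta$ is \emph{badly approximable} if $\Lambda(\theta)>0$. By Hurwitz's theorem~\cite{Ca}, $\Lambda(\theta)\le1/\sqrt5$, with equality for $\theta=(\sqrt5-1)/2$.

\begin{theorem}\label{main}
Consider system~\eqref{model}, \eqref{feedback} with $l=\pi$, $\rho=EI=1$, $l_0=\pi\theta$, and arbitrary positive $m,\varkappa,\alpha_0,\dots,\alpha_k$.
\begin{enumerate}
\item[(a)] The zero solution is strongly asymptotically stable if and only if~\eqref{H} holds. In particular, this is the case for every irrational $\theta$, even if $k=0$.

\item[(b)] If all $\psi_j\in H^3$ and~\eqref{H} holds, there are $c_1,c_2>0$ such that, with $\gamma_n$ from~\eqref{gamma},
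\begin{equation}\label{law}
c_1\sup_{n\ge1}n^{-4}e^{-c_2\gamma_nt}\le\cE(t)\le c_2\sup_{n\ge1}n^{-4}e^{-c_1\gamma_nt},\qquad t\ge0.
\end{equation}
If all $\psi_j\in H^4$, then
\begin{equation}\label{constant}
\limsup_{t\to\infty}t\,\cE(t)=\frac{m^2}{32\pi e\,\alpha_0\,\Lambda(\theta)^2}\in(0,\infty].
\end{equation}

\item[(c)] For every $\theta$ and every open interval $W\subset\Omega$, there is a continuous shape $\psi_1\ge0$ supported in $W$, belonging to $H^r$ for all $r<3/2$, such that the system with $k=1$ is exponentially stable. No system with all $\psi_j\in H^{3/2}$ is exponentially stable. If all $\psi_j\in H^r$ with $r>3/2$, then for any $k$ and $\theta$
\begin{equation}\label{nustar}
\nu\le\nu_*(r):=\begin{cases}4/(2r-3),&3/2<r\le5/2,\\3/(r-1),&5/2\le r\le4,\\1,&r\ge4.\end{cases}
\end{equation}
Conversely, suppose that $r\le5/2$ or that $\theta$ is badly approximable. Then for each $a<\nu_*(r)$, a single nonnegative $H^r$ shape supported in $W$ can be chosen so that $\cE(t)=O(t^{-a})$.

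\item[(d)] Let the shapes be $k\ge1$ disjoint rectangular patches. For every $\theta$,
\[
\nu=2k\quad\text{for almost every placement }(x_1,\dots,x_{2k}).
\]
For every placement, $\nu\le2k+\frac12$. If $\theta$ is rational, then $\nu\le2k$ for every placement.
\end{enumerate}
\end{theorem}

Formula~\eqref{constant} applies to all the actuators admitted in~\cite{KZ}. For them, $\cE(t)=O(1/t)$ exactly when $\theta$ is badly approximable, and $\cE(t)$ is never $o(1/t)$. The constant does not depend on the spring or on the piezo actuators, and the golden section minimizes it. Parts (c) and (d) show how much is gained by using rougher shapes.

\begin{proof}
We use three known facts about a bounded $C_0$-semigroup on a Hilbert space whose generator has no spectrum on $i\mathbb R$. It is strongly stable~\cite{AB}. It is exponentially stable if and only if $\cM$ is bounded~\cite{P}. For $\beta>0$, by~\cite[Theorem~2.4]{BT},
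\begin{equation}\label{BT}
\cM(s)=O(s^\beta)\quad\Longleftrightarrow\quad\cE(t)=O(t^{-2/\beta}).
\end{equation}

(a) This follows from Lemma~\ref{gen} and the first fact. If~\eqref{H} fails, there is an undamped mode and $\theta$ is rational. Then $\nu=0$ and both sides of~\eqref{constant} are infinite. We may therefore assume~\eqref{H} when proving~\eqref{constant} and the upper bounds for $\nu$.

(b) Lemmas~\ref{coeffs} and~\ref{riesz} give~\eqref{law} with the suprema restricted to $n>N$ and with an additional exponentially decaying term on the right. By~\eqref{H}, all $\gamma_n$ are positive, so the term with $n=1$ absorbs this exponential if $c_1$ is small. Since $\gamma_n\to0$, there is a $p>N$ with $\gamma_p\le\min_{n\le N}\gamma_n$. On the left, the terms with $n\le N$ are at most $p^4$ times the term with index $p$. This proves~\eqref{law}.

Let the shapes belong to $H^4$. The maximum of $t|\lambda_n|^{-2}e^{2t\Re\lambda_n}$ over $t\ge0$ is $(2e|\lambda_n|^2|\Re\lambda_n|)^{-1}$. It is attained at $t=1/(2|\Re\lambda_n|)$, which tends to infinity with $n$. Letting first $t\to\infty$ and then $N\to\infty$ in Lemma~\ref{riesz}, we find
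\[
\limsup_{t\to\infty}t\,\cE(t)=\Bigl(e\liminf_{n\to\infty}n^4|b_n|^2\Bigr)^{-1}.
\]
By Lemma~\ref{coeffs}, $n^4b_{nj}^2\to0$ for $j\ge1$. By~\eqref{trace}, $n^4b_{n0}^2\asymp n^2\sigma_n^2$. The lower limit is therefore finite and is determined by subsequences with $\sigma_n\to0$. The second formula in~\eqref{trace} gives
\[
\liminf_{n\to\infty}n^4|b_n|^2=\frac{32\alpha_0}{\pi m^2}\liminf_{n\to\infty}n^2\sigma_n^2=\frac{32\pi\alpha_0}{m^2}\,\Lambda(\theta)^2.
\]

(c) \emph{Obstructions.} Let all $\psi_j\in H^r$, and suppose that $\cM(s)=O(s^\beta)$ with $\beta\ge0$. By Corollary~\ref{power}, $|b_n|\ge cn^{-\beta}$. Put $d_n^2=\sum_{j\ge1}b_{nj}^2$, so that $\sum n^{2r-4}d_n^2<\infty$ by Lemma~\ref{coeffs}.

If $\beta<1$, then $d_n\gtrsim n^{-\beta}$ for large $n$, since $|b_{n0}|\lesssim1/n$. Hence $\beta>r-\frac32$. The case $\beta=0$ excludes exponential stability for $r=\frac32$.

Let $1\le\beta<2$, and put $\mathcal N=\{n:\dz{n\theta}\le\varepsilon n^{1-\beta}\}$. If $\varepsilon\in(0,1)$ is small, then~\eqref{trace} shows that $d_n\gtrsim n^{-\beta}$ for large $n\in\mathcal N$. Thus
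\begin{equation}\label{series}
\sum_{n\in\mathcal N}n^{2r-4-2\beta}<\infty.
\end{equation}
By the pigeonhole principle, some arc of length $\varepsilon N^{1-\beta}$ in $\mathbb R/\mathbb Z$ contains $n\theta$ for at least $\frac\varepsilon2N^{2-\beta}$ indices $n\le N$. Subtracting the smallest of these indices from the others gives
\[
\#(\mathcal N\cap[1,N])\ge\tfrac\varepsilon2N^{2-\beta}-1.
\]
In particular, $\mathcal N$ is infinite, so the exponent in~\eqref{series} is negative. The partial sums are then $\gtrsim N^{2-\beta}N^{2r-4-2\beta}$, which forces $\beta\ge(2r-2)/3$.

In all cases $\beta\ge\min\{r-\frac32,\frac{2r-2}3,2\}=2/\nu_*(r)$, and~\eqref{nustar} follows from~\eqref{BT}.

\emph{Constructions.} By reflection we may assume that $W\subset(0,l_0)$. For $\beta\ge0$, apply Lemma~\ref{bang} with $t_n=n^{-2-\beta}$. The resulting shape satisfies~\eqref{H} and belongs to $H^r$ for all $r<\beta+\frac32$. By~\eqref{coef}, $n^{-\beta}\lesssim|b_n|\lesssim1$, so $\cM(s)=O(s^\beta)$ by Corollary~\ref{power}. The choice $\beta=0$ gives exponential stability. Taking $\beta$ slightly above $r-\frac32$ proves the converse for $r\le\frac52$.

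Now let $\frac52<r<4$, let $\theta$ be badly approximable, and take $\frac{2r-2}3<\beta<2$. Apply Lemma~\ref{bang} with
\[
t_n=\begin{cases}n^{-2-\beta},&\dz{n\theta}\le n^{1-\beta},\\e^{-n},&\text{otherwise}.\end{cases}
\]
The points $n\theta$, $N\le n<2N$, are $c/N$-separated modulo one. So the first case occurs $O(N^{2-\beta})$ times in this range. Since $2r-2-3\beta<0$, summation over dyadic $N$ gives $\sum n^{2r}t_n^2<\infty$, and the shape belongs to $H^r$. For large $n$, we have $|b_{n1}|\gtrsim n^{-\beta}$ in the first case by~\eqref{coef}, and $|b_{n0}|\gtrsim n^{-\beta}$ in the second case by~\eqref{trace}. The $b_n$ are bounded, so Corollary~\ref{power} and~\eqref{BT} give $\cE(t)=O(t^{-2/\beta})$. For $r\ge4$, the converse follows from~\eqref{constant} with any smooth nonnegative shape.

(d) \emph{Lower bound for $\nu$.} Condition~\eqref{H} holds for almost every placement, since $n\hat\psi_1(n)=\cos nx_1-\cos nx_2$. The map $x\mapsto z$ is piecewise isometric, so null sets may be described in the variables $z_i$. For $0<q<1$, the integral over $[0,\pi]^2$ of
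\[
|\cos\mu z-\cos\mu z'|^{-q}=\Bigl|2\sin\frac{\mu(z+z')}2\sin\frac{\mu(z-z')}2\Bigr|^{-q}
\]
is bounded uniformly in $\mu\ge1$. Given $\beta>1/k$, choose $q<1$ with $\beta qk>1$. By Chebyshev's inequality, the set of $z\in[0,\pi]^{2k}$ with
\[
\max_j|\cos\mu_nz_{2j}-\cos\mu_nz_{2j-1}|\le n^{-\beta}
\]
has measure $O(n^{-\beta qk})$. The Borel--Cantelli lemma and~\eqref{patchcoef} give $n^{1-\beta}\lesssim|b_n|\lesssim n$ for almost every placement. By Lemma~\ref{resolvent}(ii) and~\eqref{sums}, $\cM(s)\lesssim s^\beta\log^2s$. Letting $\beta\downarrow1/k$ along a sequence and using~\eqref{BT}, we obtain $\nu\ge2k$ almost everywhere.

\emph{Upper bounds for $\nu$.} By~\eqref{BT}, we have $\nu\le1/\tau$ whenever the hypothesis of Lemma~\ref{locked} holds. Lemma~\ref{metric}, applied to $z/2\pi$ with $d=2k$, verifies this hypothesis almost everywhere for each $\tau<1/(2k)$. Hence $\nu\le2k$ almost everywhere.

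For an arbitrary placement, take $\tau=(2k+\frac12)^{-1}$, so that $\frac\tau2+2k\tau=1$. By Minkowski's linear forms theorem~\cite{Ca}, there are infinitely many $n$ with
\[
\dz{n\theta}\le n^{-\tau/2},\qquad\max_i\dz{nz_i/2\pi}\le n^{-\tau}.
\]
For these $n$, \eqref{mu} gives $|\mu_n-n|\lesssim n^{-\tau}$. So Lemma~\ref{locked} applies, and $\nu\le2k+\frac12$.

Finally, let $\theta$ be rational with denominator $q_0$. By~\eqref{mu}, $\mu_n=n$ for all large multiples $n$ of $q_0$. Dirichlet's theorem for the $2k$ numbers $q_0z_i/2\pi$ verifies the hypothesis of Lemma~\ref{locked} with $\tau=1/(2k)$, and so $\nu\le2k$.
\end{proof}

\begin{remark}
For $C^\infty$ shapes, the coefficients $b_{nj}$, $j\ge1$, decay faster than any power of $n$. Corollary~\ref{power} and~\eqref{trace} then give $\nu=2/\iota(\theta)$ for irrational $\theta$, where $\iota(\theta)=\inf\{\beta:\dz{n\theta}\gtrsim n^{1-\beta}\}$ is the irrationality exponent. For rational $\theta$ they give $\nu=0$, even when the system is strongly stable.
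\end{remark}

\section{Conclusion}

For a uniform beam, the strong stability theorem of~\cite{KZ} has been extended to an explicit criterion and to sharp decay estimates. Actuators of class $H^4$ cannot improve on the rate $1/t$, which the lumped force alone attains at a badly approximable position. Almost every placement of $k$ rectangular patches has decay exponent $2k$, and one suitable continuous shape gives exponential decay.

We have not determined whether an exceptional placement of patches can have $2k<\nu\le2k+\frac12$ when $\theta$ is irrational. The exponents in~\eqref{nustar} and in part (d) do not resolve logarithmic factors. Beams with variable coefficients are not treated here.

\begin{thebibliography}{99}
\bibitem{ALT} K.~Ammari, Z.~Liu, M.~Tucsnak, Decay rates for a beam with pointwise force and moment feedback, \emph{Math. Control Signals Systems} 15 (2002), 229--255.
\bibitem{AS} K.~Ammari, M.~Sini, Controllability of the 1D wave equation by point sources: outgoing states, circle rotations and small divisors, arXiv:2611.33568.
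\bibitem{AT} K.~Ammari, M.~Tucsnak, Stabilization of Bernoulli--Euler beams by means of a pointwise feedback force, \emph{SIAM J. Control Optim.} 39 (2000), 1160--1181.
\bibitem{AB} W.~Arendt, C.~J.~K.~Batty, Tauberian theorems and stability of one-parameter semigroups, \emph{Trans. Amer. Math. Soc.} 306 (1988), 837--852.
\bibitem{B} T.~Bang, A solution of the ``plank problem'', \emph{Proc. Amer. Math. Soc.} 2 (1951), 990--993.
\bibitem{BT} A.~Borichev, Y.~Tomilov, Optimal polynomial decay of functions and operator semigroups, \emph{Math. Ann.} 347 (2010), 455--478.
\bibitem{Ca} J.~W.~S.~Cassels, \emph{An Introduction to Diophantine Approximation}, Cambridge University Press, 1957.
\bibitem{CZ} C.~Castro, E.~Zuazua, A hybrid system consisting of two flexible beams connected by a point mass: spectral analysis and well-posedness in asymmetric spaces, \emph{ESAIM Proc.} 2 (1997), 17--53.
\bibitem{CPSST} R.~Chill, L.~Paunonen, D.~Seifert, R.~Stahn, Y.~Tomilov, Non-uniform stability of damped contraction semigroups, \emph{Anal. PDE} 16 (2023); arXiv:1911.04804.
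\bibitem{Ha} G.~Harman, \emph{Metric Number Theory}, Oxford University Press, 1998.
\bibitem{KZ} J.~Kalosha, A.~Zuyev, Asymptotic stabilization of a flexible beam with an attached mass, \emph{Ukrainian Math. J.} 73, 1537--1550; arXiv:2105.08439 (whose numbering is used here).
\bibitem{KZB} J.~Kalosha, A.~Zuyev, P.~Benner, On the eigenvalue distribution for a beam with attached masses, in \emph{Stabilization of Distributed Parameter Systems: Design Methods and Applications}, Springer, 2021, 43--56.
\bibitem{K} T.~Kato, \emph{Perturbation Theory for Linear Operators}, Springer, 1966.
\bibitem{KW} P.~Kleinhenz, R.~P.~T.~Wang, Optimal backward uniqueness and polynomial stability of second order equations with unbounded damping, arXiv:2310.19911.
\bibitem{LPR} P.~Le Gall, C.~Prieur, L.~Rosier, Output feedback stabilization of a clamped-free beam, \emph{Internat. J. Control} 80 (2007), 1201--1216.
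\bibitem{N} F.~Nazarov, The Bang solution of the coefficient problem, \emph{St. Petersburg Math. J.} 9 (1998), 407--419.
\bibitem{PSV} L.~Paunonen, D.~Seifert, N.~Vanspranghe, Admissibility theory in abstract Sobolev scales and transfer function growth at high frequencies, arXiv:2412.14786.
\bibitem{P} J.~Pr\"uss, On the spectrum of $C_0$-semigroups, \emph{Trans. Amer. Math. Soc.} 284 (1984), 847--857.
\bibitem{T} M.~Tucsnak, Regularity and exact controllability for a beam with piezoelectric actuator, \emph{SIAM J. Control Optim.} 34 (1996), 922--930.
\bibitem{ZK1} A.~Zuyev, J.~Kalosha, A dynamic observer for a class of infinite-dimensional vibrating flexible structures, \emph{Proc. European Control Conference}, 2023; arXiv:2211.01918.
\bibitem{ZK2} A.~Zuyev, J.~Kalosha, Polynomial convergence of an observer for an infinite-dimensional oscillating system, arXiv:2410.00989.
\end{thebibliography}

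\end{document}
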